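# ON THE MINIMAX ESTIMATION OF A RANDOM PROBABILITY VECTOR WITH KNOWN FIRST N MOMENTS

Claude

*Autonomous unpublished manuscript*

Θ is a random probability vector on a countable set, and its first $N$ moments are known. It is estimated from $N$ observations under total squared error loss. For two categories Robbins conjectured, and Joshi proved, that the ratio of the minimax risk to the Bayes risk tends uniformly to one. It is shown that for priors under which Θ has at most $k$ atoms, the conjecture is true if $k=o(N^2/\log N)$ and false if $k$ is at least of order $N^2$. In the first range, for $k\ge2$, the logarithm of the worst relative excess risk has exact order $-N^2/(N+k)$. If Θ is known to be the composition of a population of $k$ individuals, the condition $k=o(N^2)$ is necessary and sufficient. If only one coordinate of Θ is estimated, the ratio is already unbounded with $2N+1$ categories.

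*Key words and phrases.* Minimax estimation, empirical Bayes, random probability vector, known moments, birthday problem.

**1. Introduction.** In this paper we find, up to a logarithmic factor, how many atoms a random distribution may have before a conjecture of Robbins on minimax estimation ceases to hold.

Let $\mathscr S$ be the set of probability vectors $\theta=(\theta_1,\theta_2,\dots)$. Let $\mathscr S_k$ consist of those with at most $k$ nonzero coordinates, in any positions. A prior $P$ is the distribution of a random element Θ of $\mathscr S$. Given $\Theta=\theta$, the observations $X=(X_1,\dots,X_N)$ are independent with distribution θ. We assume $N\ge2$ throughout. An estimate $t=t(X)$ takes values in $\mathscr S$. With $|\cdot|$ the Euclidean norm, its risk and the Bayes risk are

$$R_N(t,P)=E_P|t(X)-\Theta|^2,\qquad R_N(P)=\inf_tR_N(t,P).\tag{1}$$

The infimum is attained by the posterior mean $t_P$.

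For a sequence $x=(x_1,\dots,x_l)$ of categories put $\theta^x=\theta_{x_1}\cdots\theta_{x_l}$. The first $N$ moments of $P$ are the numbers $E_P\Theta^x$ with $l\le N$. Knowing them is the same as knowing the distribution of $X$, which is all that an empirical Bayes procedure [8] can learn from repetitions of the experiment. The estimate $t_P$, however, involves moments of order $N+1$. Let $\mathscr M_N(P)$ be the class of all priors with the same first $N$ moments as $P$, whatever their number of atoms, and put

$$W_N(P)=\inf_t\sup_{Q\in\mathscr M_N(P)}R_N(t,Q)-R_N(P),\qquad \Delta(N,k)=\sup_{P(\mathscr S_k)=1}\frac{W_N(P)}{R_N(P)}.\tag{2}$$

Priors giving the ratio $0/0$ are omitted.

For two fixed categories Skibinsky [10] bounded $W_N(P)$ by a multiple of $2^{-N}$, and recorded Robbins' conjecture that $W_N(P)/R_N(P)\to0$ uniformly in $P$. Joshi [6] proved this, with the rate $N^{-1/2}$. His proof uses the fact that a single moment of order $N+1$ is free, so that only two extreme priors need be examined. With more categories this reduction is lost.

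Several related bounds are known. Li and Yang [7] extend Skibinsky's bound, in a regret form, to random monotone regression functions. Bogdanov, Mande, Thaler and Williamson [2] show that symmetric binary distributions with equal marginals of one order have close marginals of somewhat higher order. Axelrod, Garg, Sharan and Valiant [1] show that a sample from $k$ categories can be enlarged by about $N/\sqrt k$ points with a small error in total variation. These bounds are absolute, whereas the Bayes risk in (2) can be arbitrarily small. We know of no earlier relative bound for more than two categories.

For $Q\in\mathscr M_N(P)$ we measure the undetermined moments by

$$D(P,Q)=\sum_{x\text{ of length }N+1}|E_P\Theta^x-E_Q\Theta^x|.\tag{3}$$

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Suppose that $N+k\le cN^2/\log N$ and $P(\mathscr S_k)=1$, and put $\varepsilon=\exp\{-cN^2/(N+k)\}$. Then for every $Q\in\mathscr M_N(P)$ and every estimate $t$,*

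$$|R_N(t,Q)-R_N(t,P)|\le D(P,Q)\le\varepsilon R_N(P).\tag{4}$$

*In particular $\Delta(N,k)\le\varepsilon$.*

It follows that $R_N(t_Q,P)\le(1+2\varepsilon)R_N(P)$. Thus the Bayes estimate for *any* prior that fits the distribution of the data is nearly optimal for $P$. The theorem covers every prior for a multinomial distribution with $o(N^2/\log N)$ categories, and so contains the conjecture proved in [6].

**Theorem 2.** *There is an absolute constant $C$ such that, for all $k\ge2$,*

$$\Delta(N,k)\ge\exp\{-CN^2/(N+k)\}.\tag{5}$$

*For $k\ge2N$ there is a prior on $\mathscr S_k$, using at most $2k^2$ categories in all, for which*

$$\frac{W_N(P)}{R_N(P)}\ge\frac1{2(e^{N^2/k}-1)}.\tag{6}$$

The exponent in Theorem 1 is therefore of the right order. The conjecture fails when $k/N^2$ is bounded away from zero, and $\Delta(N,k)\to\infty$ when $k/N^2\to\infty$.

The logarithmic gap can be closed for finite populations. Let $\mathscr U_k$ be the set of θ for which every $k\theta_i$ is an integer. Define $\Delta^*(N,k)$ by (2), with both $P$ and $Q$ required to be concentrated on $\mathscr U_k$. The probability that $N$ draws with replacement from $k$ individuals contain no repetition is

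$$\beta=\prod_{l=1}^{N-1}(1-l/k).$$

**Theorem 3.** *Let $k\ge2N$ and $\rho=\beta/(1-\beta)$. Then $\rho/2\le\Delta^*(N,k)\le4(\rho+\rho^{1/2})$. For any sequence $k=k(N)$, we have $\Delta^*(N,k)\to0$ if and only if $k=o(N^2)$.*

Finally, it matters in Theorem 1 that the whole vector is estimated.

**Theorem 4.** *Suppose there are $2N+1$ categories, and that only the probability of one specified category is estimated, under squared error loss. Then for each $N$ the ratio $W_N(P)/R_N(P)$ is unbounded in $P$.*

**2. Lower bound for the Bayes risk.** The plan of the proof of (4) is as follows. We write $D(P,Q)$ as $E_PH-E_QH$, where $H$ is a nonnegative polynomial that is exponentially small near $\mathscr S_k$. This alone gives no relative bound. We therefore replace $H$ by its tangent plane at a point drawn from the posterior distribution. The error of this replacement is quadratic, so it is a small multiple of the risk. The expected tangent plane is a polynomial of degree $N+1$ with small coefficients, so it contributes a small multiple of $D(P,Q)$ itself, which can be moved to the other side.

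Put $n=N+1$. By a *polynomial of degree at most $l$* we mean a function

$$F(\theta)=\sum_xf(x)\theta^x,\tag{7}$$

where $x$ runs over the sequences of length $l$ and $f$ is bounded. Since $\sum\theta_i=1$, these classes increase with $l$. If $Q\in\mathscr M_N(P)$, then $E_PF=E_QF$ whenever the degree is at most $N$. If the degree is $n$, then $|E_PF-E_QF|\le D(P,Q)\sup|f|$.

We begin with the first inequality in (4). For $x$ of length $N$ let $\mu(x,i)=E_P\Theta^x\Theta_i-E_Q\Theta^x\Theta_i$, so that $\sum_i\mu(x,i)=0$. The expectations of $|t(X)|^2$ and $|\Theta|^2$ are the same under $P$ and $Q$. Hence

$$|R_N(t,Q)-R_N(t,P)|=\Big|\sum_{x,i}(2t_i(x)-1)\mu(x,i)\Big|\le D(P,Q).\tag{8}$$

For the second inequality put

$$\tau=e^{-80},\qquad M=4(N+k)/\tau.$$

Let $\mathscr S_k'$ be the set of θ for which some $k$ coordinates have total mass at least $1-\tau$. The following lemma is proved in Section 3.

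**Lemma.** *Suppose $N^2\ge18M$, and let $F$ be given by (7) with $l=n$ and $|f|\le1$. There is a polynomial $H$ of degree at most $n$ such that $F+H$ has degree at most $N$, and*

$$H\ge0\ \text{ on }\mathscr S,\qquad H\le\eta=7n^{1/2}e^{-N^2/(18M)}\ \text{ on }\mathscr S_k'.\tag{9}$$

Fix $P$ and $Q$, and write $D=D(P,Q)$ and $R=R_N(P)$. Apply the lemma with $f(x)$ equal to the sign of $E_Q\Theta^x-E_P\Theta^x$. Then

$$D=E_QF-E_PF=E_PH-E_QH.\tag{10}$$

For $\theta'\in\mathscr S_k$ and $\theta\in\mathscr S$ define

$$h(s)=H(\theta'+s(\theta-\theta')),\qquad L(\theta',\theta)=h(0)+h'(0).$$

This is the tangent plane of $H$ at $\theta'$. If $e_i$ is the $i$th unit vector, then

$$L(\theta',\theta)=\sum_i\theta_iL(\theta',e_i).\tag{11}$$

We use Markov's inequality [3]: a real polynomial of degree at most $n$, bounded in absolute value by $B$ on an interval of length $\delta$, has derivative bounded there by $2n^2B/\delta$. For $0\le s\le\tau$ the argument of $H$ in $h(s)$ lies in $\mathscr S_k'$. Therefore

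$$|L(\theta',\theta)|\le3n^2\eta/\tau.\tag{12}$$

Next put $A=128n^4\eta/\tau^3$ and $d=\frac12\sum_i|\theta_i-\theta_i'|$. We claim that

$$H(\theta)-L(\theta',\theta)\ge-Ad^2\quad(\theta\in\mathscr S),\qquad H(\theta)-L(\theta',\theta)\le Ad^2\quad(\theta\in\mathscr S_k).\tag{13}$$

If $d>\tau/2$, then $Ad^2\ge32n^4\eta/\tau$, and (13) follows from (9) and (12).

Suppose that $0<d\le\tau/2$. Write $\theta-\theta'=d(\alpha-\alpha')$ with $\alpha,\alpha'\in\mathscr S$. For a point $z$ on the segment from $\theta'$ to θ, let

$$g(u,v)=H\big((1-u-v)z+u\alpha+v\alpha'\big),\qquad0\le u,v\le\tau/4.$$

The argument of $H$ has mass at most $d+u+v\le\tau$ outside the support of $\theta'$. Hence $0\le g\le\eta$. Two applications of Markov's inequality bound each second partial derivative of $g$ by $(8n^2/\tau)^2\eta$. The value of $h''$ at the point corresponding to $z$ is $d^2(\partial_u-\partial_v)^2g(0,0)$. Thus $|h''|\le256n^4\eta d^2/\tau^2$ on $[0,1]$, and Taylor's theorem gives (13).

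The sum $d=\sum_i(\theta_i'-\theta_i)^+$ has at most $k$ nonzero terms. By Schwarz' inequality,

$$d^2\le k|\theta-\theta'|^2.\tag{14}$$

Let $P_x$ be the posterior distribution under $P$ given $X=x$, with $P_x=P$ if $x$ has probability zero. It is concentrated on $\mathscr S_k$. Under either prior, let $\Theta'$ be drawn from $P_X$, independently of Θ given $X$. Since $X$ has the same distribution under both priors, (8) gives

$$E_P|\Theta-\Theta'|^2=2R,\qquad E_Q|\Theta-\Theta'|^2=R_N(t_P,Q)+R\le2R+D.\tag{15}$$

Now put

$$G(\theta)=\sum_x\theta^x\int L(\theta',\theta)\,dP_x(\theta').$$

By (11) and (12), $G$ has the form (7) with $l=n$ and coefficients bounded by $A$. Hence $|E_PG-E_QG|\le AD$. Combining this with (10) and (13) to (15), we obtain

$$\begin{aligned}D&=E_P(H-G)-E_Q(H-G)+(E_PG-E_QG)\\&\le2AkR+Ak(2R+D)+AD\\&\le4AkR+2AkD.\end{aligned}$$

As $D\le2$ is finite, it follows that

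$$D\le8AkR\qquad\text{whenever }Ak\le\tfrac14.\tag{16}$$

It remains to choose $c$. Put $y=N^2/(N+k)$ and $c_1=\tau/72$, so that $N^2/(18M)=c_1y$. For $k\le N^2$ we have $8Ak\le N^{C_0}e^{-c_1y}$, with an absolute constant $C_0\ge1$. Take $c=c_1/(2C_0)$. The hypothesis of Theorem 1 then gives $k\le N^2$ and $c_1y\ge2C_0\log N\ge1$. So the lemma applies, and

$$8Ak\le e^{-c_1y/2}\le\varepsilon<1.$$

Thus (16) yields (4). Taking $t=t_P$ in (4) gives $W_N(P)\le\varepsilon R_N(P)$. This proves Theorem 1, subject to the lemma.

**3. Construction of the polynomial $H$.** There are two ingredients. The first lowers the degree of $F$, with a small error unless θ has much of its mass in very small atoms. The second is a polynomial of degree at most $N$ that detects this exceptional case.

For $x$ of length $n$, let $\nu_l$ be the number of positions $m<l$ with $x_m=x_l$. Put

$$[\theta]^x=\prod_{l=1}^n(\theta_{x_l}-\nu_l/M),\qquad F_0(\theta)=\sum_xf(x)[\theta]^x,\qquad V(\theta)=\sum_x|[\theta]^x|.\tag{17}$$

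Thus $|F_0|\le V$. When $M$ and all $M\theta_i$ are integers, $[\theta]^x$ is the probability that $n$ draws with replacement from an urn of $M$ balls show the colours $x$ and repeat no ball. The comparison of the two ways of sampling is classical (see [4]). We need (17) for all θ, and then some of its terms are negative.

Write $\nu_l$ as a sum of indicators and expand the product. The leading term of $F_0$ is $F$. In every other term there is a nonempty set of positions $l$ at which $\theta_{x_l}$ is replaced by $-M^{-1}1\{x_l=x_m\}$ for some $m<l$. The entries at these positions are determined by the remaining entries, so the term has degree at most $n-1$. Hence

$$F-F_0\ \text{ has degree at most }N.\tag{18}$$

Replacing the minus signs in (17) by plus signs, and summing over $x_n,\dots,x_1$ in turn, we get

$$V(\theta)\le\prod_{l=0}^{n-1}(1+l/M)\le e^{n^2/(2M)}\qquad(\theta\in\mathscr S).\tag{19}$$

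For a better bound, call $i$ *light* if $\theta_i<2/M$, and let $\lambda(\theta)$ be the total mass of the light coordinates. Put

$$B(a,w)=\sum_{m\ge0}\Big|\binom am\Big|w^m.$$

Grouping the sequences $x$ by their frequencies shows that $V(\theta)$ is $n!M^{-n}$ times the coefficient of $w^n$ in $\prod_iB(M\theta_i,w)$. All coefficients are nonnegative. Taking $w=n/M\le\frac18$, we have

$$V(\theta)\le n!\,n^{-n}\prod_iB(M\theta_i,w)\le en^{1/2}e^{-n}\prod_iB(M\theta_i,w).\tag{20}$$

For every $a\ge0$,

$$B(a,w)\le(1-w)^{-a}\le\exp\{a(w+\tfrac12w^2+w^3)\}.$$

If $a\ge2$, a negative coefficient $\binom am$ requires $m>a+1$. It then has $m\ge4$ and absolute value at most one. So for $a\ge2$,

$$B(a,w)\le(1+w)^a+\frac{2w^4}{1-w}\le(1+w)^a(1+4w^4)\le\exp\{a(w-\tfrac12w^2+w^3)\}.$$

Use the first bound for the light coordinates and the second for the others. The product in (20) is then at most $\exp\{n-(n^2/M)(\frac12-\lambda(\theta)-w)\}$. Hence

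$$V(\theta)\le en^{1/2}e^{-n^2/(8M)}\qquad\text{if }\lambda(\theta)\le\tfrac14.\tag{21}$$

We turn to the second ingredient. Chebyshev polynomials have been used to detect small atoms in estimating the size of a support [11]. Here we need a nonnegative detector with an exponentially small error. Put

$$j=\Big\lfloor\frac{N^2}{18M}\Big\rfloor,\qquad q=\lfloor N/2\rfloor,\qquad r=\lfloor M/q\rfloor,\qquad b=8r/q.$$

Then $j\ge N^2/(36M)$ and $M/2\le rq\le M$. Also $2r+1\le9M/N$, so that

$$j(2r+1)+q\le N.\tag{22}$$

With $T_s$ the Chebyshev polynomials, define

$$\psi(u)=\Big\{\frac{1+2\sum_{s=1}^rT_s(1-2u/b)}{2r+1}\Big\}^2.$$

This is a nonnegative polynomial of degree $2r$. We show that

$$\psi(u)\ge\tfrac14\quad(0\le u\le2/M),\qquad\psi(u)e^{-qu}\le\min\{1,\,4/(Mu)\}\quad(u>0).\tag{23}$$

For $u=b\sin^2\omega\le b$ we have $T_s(1-2u/b)=1-2\sin^2s\omega\ge1-2r^2u/b$. This is at least $\frac12$ when $u\le b/(4r^2)=2/(rq)$, which proves the first inequality. On the same interval $[0,b]$,

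$$\psi(u)=\Big\{\frac{\sin(2r+1)\omega}{(2r+1)\sin\omega}\Big\}^2,$$

so $\psi(u)\le1$ and $u\psi(u)\le b/(2r+1)^2$.

For $u>b$ we have $|T_s(1-2u/b)|\le(4u/b)^s\le e^{2ru/b}$, so $\psi(u)e^{-qu}\le e^{-qu/2}$. The function $ue^{-qu/2}$ decreases beyond $b$, and at $b$ it equals $be^{-4r}\le b/(2r+1)^2$. Since $b/(2r+1)^2\le2/(rq)\le4/M$, the second inequality in (23) follows in both cases.

Now define

$$\phi(\theta)=\sum_{i_1,\dots,i_j\ \mathrm{distinct}}(1-\theta_{i_1}-\cdots-\theta_{i_j})^q\prod_{l=1}^j\theta_{i_l}\psi(\theta_{i_l}).$$

It is nonnegative on $\mathscr S$, and by (22) it is a polynomial of degree at most $N$. The common factor $(1-\theta_{i_1}-\cdots-\theta_{i_j})^q$ controls the growth of all $j$ factors ψ at once. Indeed, by (23),

$$\phi(\theta)\le\Big\{\sum_i\theta_i\psi(\theta_i)e^{-q\theta_i}\Big\}^j\le(\tau+4k/M)^j\le(2\tau)^j\qquad(\theta\in\mathscr S_k').\tag{24}$$

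If instead $\lambda(\theta)>\frac14$, keep only the terms in which all the indices are light. The sum of their products $\theta_{i_1}\cdots\theta_{i_j}$ is at least $(\frac14-2j/M)^j\ge8^{-j}$. In each such term the common factor is at least $(1-2j/M)^q\ge e^{-4jq/M}\ge2^{-j}$, and each ψ is at least $\frac14$. Thus

$$\phi(\theta)\ge64^{-j}\ge e^{-5j}\qquad\text{if }\lambda(\theta)>\tfrac14.\tag{25}$$

The bound in (19) is at most $e^{72j}$, and that in (21) is at most $en^{1/2}e^{-2j}$. We therefore put

$$H=e^{77j}\phi+en^{1/2}e^{-2j}-F_0.$$

By (18), $F+H$ has degree at most $N$. We have $H\ge0$ by (21) when $\lambda(\theta)\le\frac14$, and by (19) and (25) otherwise. On $\mathscr S_k'$ we have $\lambda(\theta)\le\tau+2k/M\le\frac14$, so (21) and (24) give

$$H\le(2e^{-3})^j+2en^{1/2}e^{-2j}\le7n^{1/2}e^{-2j}\le\eta.$$

This proves the lemma, and with it Theorem 1.

The very small value of $c$ is due mainly to φ, which is needed only because $Q$ may have arbitrarily many atoms. If $P$ uses $k$ fixed categories, then so does $Q$. One may then work on their simplex, omit φ, and take $M=8(n+k)$. Section 2 applies with $\tau=1$ and $\eta=2en^{1/2}\exp\{-n^2/(64(n+k))\}$.

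**4. The critical number of atoms.** We first prove Theorem 2, using the construction of $N$-wise independent variables from polynomials due to Joffe [5], which also underlies Shamir's secret sharing [9].

Let $k\ge2N$, and choose a prime $p$ with $k\le p\le2k$. The categories are the pairs $(u,v)$, with $u\in\{1,\dots,k\}$ and $v$ an integer modulo $p$. Let Θ be the uniform distribution on the graph of a random function $g$. Under $P$, let $g$ be a uniformly chosen polynomial of degree less than $N$ modulo $p$. Under $Q$, let the $k$ values of $g$ be independent and uniform. Under both priors any $N$ values of $g$ are independent and uniform, so $Q\in\mathscr M_N(P)$.

Let $J$ be the number of distinct first coordinates in the sample. Then $J=N$ with probability β. Under $Q$, each unobserved value $g(u)$ remains uniform given the sample, and contributes $\sigma=(1-1/p)k^{-2}$ to the total posterior variance. The same is true under $P$ if $J<N$. But if $J=N$, interpolation determines $g$ under $P$. Hence

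$$R_N(Q)-R_N(P)=\beta(k-N)\sigma,\qquad0<R_N(P)\le(1-\beta)k\sigma.$$

The minimax risk is at least $R_N(Q)$, so

$$\frac{W_N(P)}{R_N(P)}\ge\Big(1-\frac Nk\Big)\frac\beta{1-\beta}\ge\frac\rho2.\tag{26}$$

For $k\ge2N$ we have

$$e^{-N^2/k}\le\beta\le e^{-N(N-1)/(2k)},\tag{27}$$

and (6) follows. The right side of (6) is at least $e^{-3N^2/k}$, which gives (5) in this range.

For $2\le k<2N$, two categories suffice. Let $\Theta_1=1-\Theta_2$ take the value $i/n$ with probability $2^{-N}\binom ni$, where $i$ runs over the even integers in $[0,n]$ under $P$ and over the odd ones under $Q$. Taking $n$th differences shows that the first $N$ moments agree, while those of order $n$ differ by

$$\delta=2^{-N}n!\,n^{-n}\ge(2e)^{-n}.$$

The sample $(1,\dots,1)$ has a common probability $\xi\le1$, and there the two posterior means of $\Theta_1$ differ by $\delta/\xi$. So for every $t$,

$$R_N(t,P)+R_N(t,Q)\ge R_N(P)+R_N(Q)+\delta^2/2.$$

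Whichever prior has the smaller Bayes risk therefore has $W_N\ge\delta^2/4$ and $R_N\le1$. Since $N\le3N^2/(N+k)$, this gives (5) and completes the proof of Theorem 2.

We next prove Theorem 3. Both priors in (26) are concentrated on $\mathscr U_k$, which gives the lower bound.

For the upper bound let $P$ and $Q$ be priors on $\mathscr U_k$ with the same first $N$ moments. Let $Y=(Y_1,\dots,Y_N)$ be the categories in a sample drawn *without* replacement. By the expansion that led to (18), with $M=k$, the expectation of a bounded function of $Y_1,\dots,Y_l$ is a polynomial of degree at most $l$ on $\mathscr U_k$.

We can generate $X$ from $Y$. First choose, independently of $(\Theta,Y)$, the pattern of repetitions among $N$ draws with replacement. Then give the successive new individuals the categories $Y_1,Y_2,\dots$. With probability β there is no repetition and $X=Y$. Otherwise $X$ uses only $Y_1,\dots,Y_{N-1}$, and the contribution of this case to the risk is a polynomial of degree at most $N$. Thus

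$$R_N(t,Q)-R_N(t,P)=\beta(E_Q-E_P)|t(Y)-\Theta|^2.\tag{28}$$

Let $\bar t$ be the conditional mean of $t(X)$, given $Y$ and given that a repetition occurs. Write $\|Z\|^2=E_P|Z|^2$. By Jensen's inequality,

$$\beta\|t(Y)-\Theta\|^2+(1-\beta)\|\bar t-\Theta\|^2\le R_N(t,P).\tag{29}$$

Since $\bar t$ depends only on $Y_1,\dots,Y_{N-1}$, both $|t(Y)-\bar t|^2$ and $|\bar t-\Theta|^2$ have the same expectation under $P$ and $Q$. Expand the square in (28) about $\bar t$. Only the cross term remains, and Schwarz' inequality with (29) gives

$$|R_N(t,Q)-R_N(t,P)|\le4\beta\,\|t(Y)-\bar t\|\,\|\bar t-\Theta\|\le4(\rho^{1/2}+\rho)R_N(t,P).$$

Taking $t=t_P$ proves the upper bound. The last assertion of Theorem 3 now follows from (27). The case $k<2N$ is included because $\mathscr U_k\subset\mathscr U_{k'}$ for a multiple $k'$ of $k$ between $2N$ and $4N$.

**5. Unboundedness of $W_N(P)/R_N(P)$ for a single probability.** We prove Theorem 4. Label the categories $0$ and $(u,s)$, where $1\le u\le N$ and $s=\pm1$. The quantity to be estimated is $\Theta_0$.

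Fix $z>1$ and put $L_u=(N+1)^u$. Let the weights $w_{0u}$ be proportional to $z^{L_u}$, with sum $1$. Let the weights $w_{1u}$ be proportional to $z^{-L_u}$, with sum $\frac12$. Choose probabilities $\pi_0$ and $\pi_1=1-\pi_0$ such that

$$\pi_0\prod_uw_{0u}=\pi_1\prod_uw_{1u}=\gamma,\ \text{say}.\tag{30}$$

Draw $a\in\{0,1\}$ with these probabilities, and draw signs $s_1,\dots,s_N$. Let Θ give mass $a/2$ to the category $0$ and mass $w_{au}$ to $(u,s_u)$. Under $Q$ the signs are uniform and independent of $a$. Under $P$ they are uniform subject to $\prod s_u=(-1)^a$.

A sample that misses some $u$ shows at most $N-1$ signs. On such samples the joint distribution of $a$ and $X$ is the same under both priors. By (30), each sample that contains every $u$ has probability $2^{1-N}\gamma$ under both priors. Hence $Q\in\mathscr M_N(P)$.

The samples containing every $u$ have total probability $2\gamma N!$. They determine $a$ under $P$, whereas under $Q$ they leave $\Theta_0$ with posterior variance $\frac1{16}$. Therefore

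$$W_N(P)\ge R_N(Q)-R_N(P)=\gamma N!/8.\tag{31}$$

Any sample containing the category $0$ also determines $a$. In the remaining samples the sequence of $u$'s has frequencies $(n_1,\dots,n_N)\ne(1,\dots,1)$. By (30), its joint probabilities with $a=0$ and with $a=1$ are $\gamma z^m$ and $\gamma z^{-m}$, where $m=\sum L_u(n_u-1)$. The integer $m$ is not zero, by the uniqueness of expansions in base $N+1$. So choosing the more probable value of $a$ gives an error with total probability at most $N^N\gamma/z$, and $R_N(P)\le N^N\gamma/(4z)$. With (31),

$$\frac{W_N(P)}{R_N(P)}\ge\frac{N!}{2N^N}\,z.$$

Letting $z\to\infty$ proves Theorem 4.

Three ranges are left open. For priors with at most $k$ atoms, we have not decided the conjecture for $k$ between the orders $N^2/\log N$ and $N^2$; Theorem 3 suggests that the logarithm is unnecessary. If the total number of categories is prescribed instead, the conjecture holds for $o(N^2/\log N)$ categories and, by (6), fails for $2N^4$, and we do not know where between these it changes. For the estimation of a single probability, our results do not cover the cases of $3$ to $2N$ categories.
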